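\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\n}{\mathbf n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{How Fast Does the Ensemble Contract in Simulated Annealing ABC?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulated Annealing ABC moves an ensemble of particles from the prior towards the posterior without resampling, using Gaussian jumps whose covariance follows that of the ensemble.
We ask how many sweeps through the ensemble it takes to shrink to a posterior that is much narrower than the prior.
For an infinite ensemble, any model and any tolerances, we show that the first $t$ jump widths add up to at least a constant times the iterated logarithm $\log^*t$. Hence the contraction is never geometric.
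We then study a spherically symmetric location model with a flat prior and bounded noise of size $\delta$, under a class of adaptive tolerances that contains the original rule if there are one or two parameters.
Up to logarithmic factors, an infinite ensemble needs $1/\delta$ sweeps to bring its standard deviation down to order $\delta$. For $\delta=0$, the $\log^*$ bound is attained, including its constant.
For a large finite number $N$ of particles, $\delta=0$ and any dimension, an ensemble that converges to the true parameter does so at a rate of order $N^{-1/2}$ per sweep, and we find the constant.
The slowdown is caused by a few lagging particles that carry the variance.
Drawing the jump width from a log-uniform distribution reduces the $1/\delta$ sweeps to $\mathcal O(\log^2(1/\delta))$, still without resampling.
\end{abstract}

\section{Introduction}

Bayesian inference for a parameter $\theta\in\mathbb R^d$ from data $y$ calls for a sample from the {\em posterior}
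$$
f_{post}(\theta|y)\propto f(y|\theta)f(\theta)\,.
$$
If the likelihood can be simulated but not evaluated, {\em Approximate Bayes Computations} (ABC) favour those parameters whose simulated output $x$ falls close to $y$.
Suppose that the prior has width one and the posterior has width $\delta\ll1$. A draw from the prior then hits the posterior with probability of order $\delta^{-d}$, and the first task of any better algorithm is to get from the one scale to the other.

Marjoram et al.\ \cite{marjoram} replaced the draws from the prior by a Markov chain.
Sequential schemes, such as those of Beaumont et al.\ \cite{beaumont} and Del Moral et al.\ \cite{delmoral}, propagate an ensemble through decreasing tolerances and resample it on the way. In \cite{beaumont}, the jump variance is a multiple of the variance of the ensemble.
Albert, K\"unsch and Scheidegger \cite{aks} introduced {\em Simulated Annealing ABC} (SABC), which dispenses with resampling.
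Each of its $N$ particles performs Metropolis steps, and the particles interact only through two mean fields. The tolerance is a function of the mean energy, that is, of the mean distance to the data. The jump covariance is
\begin{equation}\label{K}
K=\beta\Sigma+s\tr(\Sigma)I\,,\qquad \beta\geq0\,,\ s>0\,,
\end{equation}
where $\Sigma$ is the covariance of the parameters in the ensemble.
The choice of the tolerance was developed further in \cite{albert15} and \cite{albert25}.
The convergence analysis in \cite{aks} assumes a fixed jump density that dominates a multiple of the prior. It therefore says nothing about the feedback (\ref{K}), and we know of no later analysis that does.

In this paper, we ask how fast the ensemble contracts under (\ref{K}).
The rule is scale invariant, so one might expect the {\em spread} $S=\sqrt{\tr\Sigma}$ to shrink by a fixed factor in each sweep through the ensemble, and to reach order $\delta$ after about $\log(1/\delta)$ sweeps. This turns out to be wrong.
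For $N=\infty$, whatever the model and the tolerances, the spreads are not even summable (Theorem \ref{ThmGeneral}).
Sharp results are obtained for the location model $x=\theta+\delta\xi$, with a flat prior on the unit ball and bounded symmetric noise $\xi$.
For $N=\infty$, and a class of tolerance rules that includes the one of \cite{aks} if $d\leq2$, the spread needs $\delta^{-1+o(1)}$ sweeps to reach order $\delta$. Without noise, the jump widths $\sigma_k$ satisfy
$$
\sigma_0+\dots+\sigma_{t-1}\sim\sqrt{2\pi}\,\log^*t\,,
$$
where $\log^*t$ is the number of times $\log_2$ has to be applied to $t$ to get a value of at most one (Theorem \ref{ThmInfinite}).
For large finite $N$, no noise and any $d$, an ensemble that converges to the true parameter does so geometrically, but only at the rate
$$
(1+o(1))\sqrt{\frac{\beta+s}{2\pi N}}
$$
per sweep (Theorem \ref{ThmFinite}). A sweep costs $N$ updates, so in the long run a halving of the spread costs order $N^{3/2}$ updates.

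Several lines of earlier work are related to ours.
Geometric convergence is known for evolution strategies that adapt the step size to their own progress, see J\"agersk\"upper \cite{jaegerskuepper}, Auger and Hansen \cite{auger} and Gissler \cite{gissler}.
Outlying chains are a known practical nuisance in population MCMC, and Vrugt et al.\ \cite{vrugt} remove them during burn-in.
The ensemble Kalman method also collapses at an algebraic rate \cite{schillings}, but for a different reason: its drift is proportional to the covariance, so that it is not scale invariant.
The mechanism closest to ours occurs in the coarsening model of Carr and Penrose \cite{carr}, where a distribution is transported towards the origin at a speed set by a mean field, and its tail decides the long-time behaviour. The effect of diffusion on that model is studied by Conlon et al.\ \cite{conlon}. We use no results from these papers.
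The log-uniform jump widths that we propose as a remedy go back to Rowe and Hidovi\'c \cite{rowe}, and their $\log^2$ running time for blind search is due to Dietzfelbinger et al.\ \cite{dietzfelbinger}.

The plan of the paper is the following.
Subsect.\ \ref{SectSetting} defines the algorithm and the model, and Subsect.\ \ref{SectGeneral} proves the general bound.
The sharp results for infinite and finite ensembles are derived in Subsect.\ \ref{SectAdaptive}.
Sect.\ \ref{SectExamples} compares (\ref{K}) with two other jump distributions, and Sect.\ \ref{SectConclusions} concludes.

\section{Contraction of the ensemble}

\subsection{Basic setting}\label{SectSetting}

The ensemble consists of $N$ particles $(\theta,x)$ and is updated in {\em sweeps}.
In sweep $k=0,1,\dots$, every particle independently proposes $\theta^*=\theta+\zeta$ with $\zeta\sim\mathcal N(0,K_k)$, simulates an output $x^*$, and either moves to $(\theta^*,x^*)$ or stays where it is.
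The matrix $K_k$ is given by (\ref{K}) in terms of the current empirical covariance $\Sigma_k$, normalized by $1/N$.
We write $S_k=\sqrt{\tr\Sigma_k}$ and denote the largest eigenvalue of $K_k$ by $\sigma_k^2$. Then
\begin{equation}\label{Kbounds}
sS_k^2I\leq K_k\leq\sigma_k^2I\leq(\beta+s)S_k^2I\,.
\end{equation}
By $N=\infty$ we mean the mean-field chain: a single particle $(\theta_k,x_k)$, with all ensemble averages replaced by expectations. In this case $S_k$ and $\sigma_k$ are deterministic.

For the sharp results we use the following assumptions.
\begin{enumerate}
\item[(A1)]
The prior is uniform on $\Theta=\{|\theta|\leq1\}$, the data are $y=0$, and $x=\theta+\delta\xi$. Here $0\leq\delta\leq1$, $|\xi|\leq1$, and the law of $\xi$ is invariant under orthogonal maps.
The initial particles are independent draws from the prior and the model.
The energy is $u(x)=|x|^\alpha$ with $\alpha\geq1$. A proposal is accepted iff
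$$
\theta^*\in\Theta\quad\text{and}\quad u(x^*)\leq u(x)+\epsilon_kE\,,
$$
where $E$ is an independent standard exponential variable.
\item[(A2)]
The tolerance is $\epsilon_k=\epsilon^e(U_k)$, where $U_k$ is the mean energy of the ensemble and $0\leq\epsilon^e(U)\leq\operatorname{const}U^{4/3}$.
\item[(A3)]
We have $\alpha\leq2$. Either $\epsilon^e\equiv0$, or $\epsilon^e$ is continuous and non-decreasing with $0<\epsilon^e(U)\leq\alpha U/d$ for $U>0$.
\end{enumerate}
The rule in (A1) is the Metropolis rule, and the posterior is the law of $\delta\xi$.
Algorithm I of \cite{aks} takes as energy the prior distribution function of the distance, which here equals $|x|^d$ for $|x|\leq1-\delta$. Its tolerance solves a quartic equation that can be written as
$U^2=\epsilon^2+\sqrt{2v/\gamma}\,\epsilon^{3/2}$, with a tuning parameter $v/\gamma$.
With $\alpha=d$ and any value of $v/\gamma$, this rule satisfies (A2) in every dimension, and (A3) if $d\leq2$. All examples in \cite{aks} have $d\leq2$.
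Unlike \cite{aks}, where the particle to be updated is picked at random, we update all particles in turn. The adaptation (\ref{K}), which is optional there, is always switched on.

For a constant $A$, we define the time needed to reach the scale of the posterior as
$$
T_\delta=\inf\{k:S_k\leq A\delta\}\,.
$$

Two facts will be used repeatedly. First, in terms of the {\em thermal length} $\tau_k=\epsilon_k^{1/\alpha}$, every accepted move satisfies
\begin{equation}\label{uphill}
|x^*|\leq|x|+\tau_k(1+E)\,.
\end{equation}
Second, if $G$ is a standard normal vector and $a\in\mathbb R^d$, then
\begin{equation}\label{shell}
\text{the density of }|a+\sigma G|\text{ is at most }4d^{1/4}/\sigma\,,
\end{equation}
because the standard Gaussian surface measure of the boundary of a convex body is at most $4d^{1/4}$ \cite{ball}.

We write $Z$ for a standard normal variable, $Z^+$ for its positive part, and
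$$
b=\E Z^+=\frac1{\sqrt{2\pi}}\,,\qquad\Lambda(z)=-\log\E e^{-zZ^+}\,.
$$
The function $\Lambda$ is increasing and concave, and $bz-z^2/4\leq\Lambda(z)\leq bz$ for $z\geq0$.
The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\delta$, on $N$, on time or on the state of the ensemble. A prime on a state variable denotes its value after one sweep.

\subsection{A bound for arbitrary models and tolerances}\label{SectGeneral}

Without resampling, a particle that has been unlucky has to make up the lost distance with the jump widths that remain. This alone limits the speed of contraction.

\begin{theorem}\label{ThmGeneral}
Let $N=\infty$, and let the model and the acceptance rule be arbitrary.
Let $\theta_0$ have finite, non-zero variance, and let $\varrho\in(0,\infty]$ be the radius of the smallest ball that contains the support of its law. Then
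$$
\liminf_{t\to\infty}\frac1{\log^*t}\sum_{k<t}\sigma_k\geq\sqrt{2\pi}\,\varrho\,.
$$
In particular, $\sum_kS_k=\infty$.
\end{theorem}

{\bf Proof:}
Fix $0<\eta<\varrho'<\varrho$. The function $a\mapsto\PP(|\theta_0-a|>\varrho')$ is positive and lower semicontinuous, and tends to one at infinity. Hence it has a lower bound $p>0$.

For $a\in\mathbb R^d$, let $\n_k$ be the unit vector in the direction of $\theta_k-a$ (any unit vector if $\theta_k=a$), and set $Z_k=-\n_k\cdot\zeta_k/(\n_k^TK_k\n_k)^{1/2}$.
Given the past, $Z_k$ is standard normal. Whether or not the proposal is accepted, convexity of the norm gives
\begin{equation}\label{free}
|\theta_{k+1}-a|\geq|\theta_k-a|-\sigma_kZ_k^+\,.
\end{equation}
Take $a=\E\theta_t$ and $j\leq t$. The event that $|\theta_0-a|>\varrho'$ and $Z_0,\dots,Z_{j-1}\leq0$ has probability at least $p2^{-j}$ and is independent of the later $Z_k$. By Jensen's inequality,
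\begin{equation}\label{frozen}
S_t^2\geq p\,2^{-j}\Big(\varrho'-b\sum_{j\leq k<t}\sigma_k\Big)_+^2\,.
\end{equation}
The case $j=t$ shows, by induction, that all $K_t$ are positive definite, so that the $Z_k$ are well defined.

We claim that, for all $j$ beyond a bound depending only on $p$, $s$, $\eta$ and $\varrho'$,
\begin{equation}\label{block}
b\sum_{j\leq k<2^j}\sigma_k\geq\varrho'-\eta\,.
\end{equation}
Otherwise, (\ref{frozen}) and (\ref{Kbounds}) give $\sigma_k\geq\eta\sqrt{sp}\,2^{-j/2}$ for each of the $2^j-j$ terms. For large $j$, their sum then exceeds $\varrho'/b$, a contradiction.
The interval $[0,t)$ contains $\log^*t-\mathcal O(1)$ disjoint blocks $[j,2^j)$ with $j$ large. We add (\ref{block}) over these blocks and let $\eta\to0$ and $\varrho'\to\varrho$.
\hfill$\Box$

\medskip
{\bf Remark:}
Since the acceptance rule is arbitrary, the theorem also covers the rule with two control parameters that is used in \cite{aks} for informative priors.

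\subsection{The adaptive scheme in the location model}\label{SectAdaptive}

\subsubsection{Heuristics}

The following picture explains the results. It is not used in the proofs.

A particle whose distance from the origin is large compared to the jump width $\sigma$ accepts about half of its proposals, and approaches the origin at speed $b\sigma$. We call such a particle a {\em straggler}.
A particle within a jump of the origin can halve its distance in one step. If $\sigma$ changes slowly, such particles get much closer to the origin than $\sigma$. The variance, and with it $\sigma$, is then set by the stragglers.

If a fraction $m$ of the particles lags at a distance of order one, then $\sigma\approx\sqrt m$. Suppose that their distances have a roughly exponential tail. Then $\dot m\approx-m\sigma$, and so $\sigma\approx1/t$.
The main work below is to show that the randomness of the early sweeps does spread out the tail in this way.

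In a finite ensemble, $m$ cannot fall below $1/N$. The last straggler, at distance $R$, generates a radial jump width $R\sqrt{(\beta+s)/N}$. It therefore stays about $\sqrt N$ jumps away from the origin, however close it gets.

\subsubsection{The case of an infinite ensemble}\label{SectInfinite}

For $N=\infty$, the law of $\theta_k$ is invariant under orthogonal maps. Therefore
$$
S_k^2=\E|\theta_k|^2\,,\qquad K_k=\sigma_k^2I\,,\qquad\sigma_k=\sqrt{\beta/d+s}\;S_k\,.
$$

\begin{theorem}\label{ThmInfinite}
Let $N=\infty$ and assume (A1)--(A3). For every sufficiently large $A$, there are $c,C,\delta_0>0$ such that the following holds.
\begin{enumerate}
\item[(i)] For $0<\delta\leq\delta_0$,
$$
\frac{c}{\delta\log^{33}(1/\delta)}\leq T_\delta\leq\frac C\delta\,.
$$
\item[(ii)] As $\delta\to0$, the total variation distance between the law of $\theta_t$ and the posterior tends to one, uniformly in $t\leq\delta^{-d/(d+1)}\log^{-22}(1/\delta)$.
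\item[(iii)] For $\delta=0$ and $t\geq2$,
$$
\frac c{t\log^{22}t}\leq S_t\leq\frac Ct\,,
\qquad\text{and}\qquad
\lim_{t\to\infty}\frac1{\log^*t}\sum_{k<t}\sigma_k=\sqrt{2\pi}\,.
$$
\end{enumerate}
\end{theorem}

The powers of the logarithms have not been optimized. Since $\varrho=1$ under (A1), part (iii) shows that Theorem \ref{ThmGeneral} is sharp.

The proof rests on a one-step estimate for the functions $w_\lambda(r)=r^2e^{\lambda r}$. It says that $w_\lambda$ decreases essentially as fast as $e^{\lambda r}$ would if (\ref{free}) were an equality.

\begin{lemma}\label{LemStep}
Assume (A1) and fix $C_0$. There are $c,C,M>0$ with the following property.
Let a particle with $|x|=r$ be updated with jump covariance $\sigma^2I$ and thermal length $\tau\leq C_0\sigma^{4/3}$.
If $\lambda\geq0$, $z:=\lambda\sigma\leq c$, $\sigma\leq c$ and $\delta\leq c\sigma$, then
$$
\E w_\lambda(r')\leq e^{-\Lambda(z)+C\lambda(\sigma^{5/3}+\delta)}w_\lambda(r)
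+C\Big(z^{1+2/d}\sigma^2+\frac{\tau^3}\sigma\Big)\mathbf 1_{r\leq M\sigma}\,.
$$
\end{lemma}

{\bf Proof:}
We have $x^*=x+\sigma G+a$, where $|a|\leq2\delta$ and $a$ is independent of the standard normal vector $G$.
We will choose $M$ large and then $c$ small. In particular, $Mc\leq1/2$ and $\tau\leq\sigma/2$.

Let first $r>M\sigma$. Set $\ell=\lambda+2/r$, so that $\ell\sigma\leq1$. As $\log w_\lambda$ is concave, $w_\lambda(r')\leq w_\lambda(r)e^{\ell(r'-r)}$.
With $Z=-G\cdot x/r$ and $H=\sigma^2|G|^2/(2r)+4\delta$, we have
$$
|x^*|\leq r-\sigma Z+H-2\delta\,.
$$
If $\sigma Z\geq H$, then $|x^*|\leq r-2\delta$, hence $|\theta^*|\leq|\theta|$, and the proposal is accepted.
In all cases, therefore, $\min(r'-r,0)\leq H-\sigma Z^+$. It follows that
$$
e^{\ell(r'-r)}\leq e^{-\ell\sigma Z^+}+\ell H+\big(e^{\ell(r'-r)_+}-1\big)\,.
$$
By (\ref{uphill}), (\ref{shell}) and $\ell\tau\leq1/2$, the last bracket has mean at most $C\ell\tau^2/\sigma\leq C\ell\sigma^{5/3}$.
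On $[0,1]$, the slope of $e^{-\Lambda}$ is at most $-c_1$, with $c_1=\E Z^+e^{-Z^+}$. Hence
$$
\frac{\E w_\lambda(r')}{w_\lambda(r)}\leq e^{-\Lambda(z)}-\frac{2c_1\sigma}r
+C\Big(z+\frac{2\sigma}r\Big)\Big(\frac\sigma r+\sigma^{2/3}+\frac\delta\sigma\Big)\,.
$$
For large $M$ and small $c$, the negative term absorbs all terms that contain a factor $\sigma/r$. What remains is $e^{-\Lambda(z)}+C\lambda(\sigma^{5/3}+\delta)$, which gives the claim.

Now let $r\leq M\sigma$. Then $r\leq1/2$ and $\lambda r\leq1/2$, and every proposal with $|x^*|\leq r$ is accepted.
The density of $x^*$ is at most $C\sigma^{-d}$ everywhere, and at least $\sigma^{-d}/C$ on the ball of radius $r$.
We count the gain from the event $|x^*|\leq r/2$, bound the loss by means of (\ref{uphill}), and use $1-e^{-\Lambda(z)}\leq z$. This gives
$$
\E w_\lambda(r')-e^{-\Lambda(z)}w_\lambda(r)\leq Czr^2+C\frac{\tau^2(r+\tau)^d}{\sigma^d}-\frac{r^{d+2}}{C\sigma^d}\,.
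$$
Half of the last term dominates the first one unless $r\leq C\sigma z^{1/d}$. The other half dominates the second one unless $r\leq C\tau$.
Thus the right side is at most $Cz^{1+2/d}\sigma^2+C\tau^{d+2}/\sigma^d$, and $\tau^{d+2}/\sigma^d\leq\tau^3/\sigma$.
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{ThmInfinite}:}
We treat $\delta>0$ and $\delta=0$ together, and write $T=T_\delta$ and $r_k=|x_k|$. By (\ref{free}) with $a=0$,
\begin{equation}\label{half}
S_{k+1}^2\geq S_k^2/2\,.
\end{equation}
In particular, $T=\infty$ if $\delta=0$. In that case we read $1/\delta$ as $\infty$.

Let $A\geq2$ and $k<T$. Then $S_k^2/4\leq\E r_k^2\leq4S_k^2$.
By (A2) and $\alpha\leq2$, we have $\tau_k\leq C(\E r_k^2)^{2/3}\leq C_0\sigma_k^{4/3}$, and so $\tau_k^3/\sigma_k\leq C\sigma_k^3$.
For $\lambda>0$, put $F_k(\lambda)=\E w_\lambda(r_k)\geq S_k^2/4$. If $\sigma_k$, $\lambda\sigma_k$ and $\delta/\sigma_k$ are small, Lemma \ref{LemStep} yields
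\begin{equation}\label{Fstep}
F_{k+1}(\lambda)\leq F_k(\lambda)\,e^{-\lambda\sigma_k(b-C\omega_k)}\,,\qquad
\omega_k=(\lambda\sigma_k)^{1/d}+\sigma_k^{2/3}+\frac\delta{\sigma_k}+\frac1\lambda\,.
\end{equation}
The constant in (\ref{Fstep}) does not depend on $A$ or $\lambda$.

\smallskip
{\em Step 1: for $\delta=0$, we have $\inf_kS_k=0$.}
Suppose not. Then $\sigma_k$ and $U_k$ stay in a compact subset of $(0,\infty)$.
If $\epsilon^e\equiv0$, then $r_k$ never increases, and each proposal hits any given ball around the origin with a probability that is bounded below. Thus $S_k\to0$, a contradiction.

Otherwise, $\epsilon_k$ also stays in a compact subset of $(0,\infty)$.
Let $\mu_k$ be the law of $\theta_k$, let $\pi_k\propto e^{-u/\epsilon_k}$ be the equilibrium of sweep $k$ on $\Theta$, and let $\mathcal H$ denote relative entropy.
The transition kernel of sweep $k$ is bounded below by $c\pi_k$. Convexity and the data processing inequality give
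$$
\mathcal H(\mu_{k+1}|\pi_k)\leq(1-c)\mathcal H(\mu_k|\pi_k)\,.
$$
Under $\pi_k$, the energy has a Gamma distribution with mean $d\epsilon_k/\alpha\leq U_k$, conditioned to be at most one. Its mean is therefore at most $U_k-c$, and $\mathcal H(\mu_k|\pi_k)\geq c$ by Pinsker's inequality. In terms of the prior $f$, we obtain
$$
\mathcal H(\mu_{k+1}|f)-\mathcal H(\mu_k|f)+(U_{k+1}-U_k)/\epsilon_k\leq-c\,.
$$
A primitive $\Psi$ of $1/\epsilon^e$ is concave. Hence $\mathcal H(\mu_k|f)+\Psi(U_k)$ decreases by at least $c$ in every sweep. This is impossible, because it is finite for $k=0$ and bounded below.

\smallskip
{\em Step 2: the upper bounds.}
Choose $\lambda_0$ and $A$ large, and then $f_0>0$ small, such that (\ref{Fstep}) holds with $\lambda=\lambda_0$ and $C\omega_k\leq b/2$ whenever $k<T$ and $F_k:=F_k(\lambda_0)\leq f_0$.
By Step 1, there is a $k_0$ with $F_{k_0}<f_0$ for $\delta=0$.
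If we use the same random inputs for all $\delta$, then, by induction on $k$, the particle at time $k$ converges almost surely as $\delta\to0$. Indeed, $\epsilon^e$ is continuous, and ties in the acceptance rule have probability zero.
Hence $F_{k_0}\leq f_0$ for all $\delta\leq\delta_0$.

For $k<T$, the quantities $F_k$ and $S_k^2$ are comparable, since $r_k\leq2$.
For $k_0\leq k<T$, we thus have $F_{k+1}\leq F_k\exp(-c\sqrt{F_k})$, so that $F_k^{-1/2}$ increases by at least a constant in each sweep. Consequently,
\begin{equation}\label{upper}
\sigma_k\leq C/k\quad(1\leq k<T)\,,\qquad\quad\sigma_l\leq C\sigma_k\quad(k_0\leq k\leq l<T)\,.
\end{equation}
This proves the upper bounds on $T_\delta$ in (i) and on $S_t$ in (iii).

\smallskip
{\em Step 3: a lower bound at one time propagates.}
Call $j$ {\em good} if $j<T$ and $\sigma_j\geq j^{-21/20}$. We show that there is a $j_0$, independent of $\delta$, such that for every good $j\geq j_0$,
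\begin{equation}\label{propagate}
t<T\quad\text{and}\quad\sigma_t\geq\frac1{j^2t}\qquad\text{whenever}\quad
j\leq t\leq t_j:=\min\Big(e^{j^{1/11}},\frac1{j^3\delta}\Big)\,.
\end{equation}
Set $m=\lceil j/2\rceil$ and $L=j^{3/5}$, and consider times $t$ with $m\leq t\leq t_j$ and $t<T$. By (\ref{upper}),
\begin{equation}\label{small}
L\sigma_k\leq Cj^{-2/5}\quad(m\leq k\leq t)\,,\qquad\quad L\sum_{m\leq k<t}(\sigma_k^{5/3}+\delta)\leq C\,.
\end{equation}
Let $W=\sum_{m\leq k<t}\sigma_kZ_k^+$, with the $Z_k$ of (\ref{free}) for $a=0$. This variable is independent of $\theta_m$, and $|\theta_t|\geq|\theta_m|-W$. Define
$$
\Gamma_{k,t}(\lambda)=\sum_{k\leq i<t}\Lambda(\lambda\sigma_i)\,,\qquad
\phi_t(X)=\min_{0\leq\lambda\leq L}e^{\lambda X-\Gamma_{m,t}(\lambda)}\,,\qquad
\Phi_t=\E\phi_t(|\theta_m|)\,.
$$
Thus $\Phi_t$ is a Chernoff bound for $\PP(W\leq|\theta_m|)$. We will compare it with $S_t^2$ in both directions. Since $\Lambda$ is increasing,
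\begin{equation}\label{Phi}
\Phi_k\leq\Phi_t\,e^{\Gamma_{k,t}(L)}\qquad(m\leq k\leq t)\,.
\end{equation}

To bound $S_t^2$ from above, set
$$
\psi_k(r)=r^2\min_{0\leq\lambda\leq2L}e^{\lambda r-\Gamma_{k,t}(\lambda)}\,,
$$
so that $\psi_t(r)=r^2$ and $\E\psi_m(r_m)\leq C\Phi_t$.
Given the particle at time $k$, we apply Lemma \ref{LemStep} with the $\lambda$ that attains the minimum in $\psi_k(r_k)$.
The additive term of the lemma is present only if $r_k\leq M\sigma_k$. In that case, comparing this $\lambda$ with $2L$ shows that $e^{-\Gamma_{k+1,t}(\lambda)}\leq Ce^{-\Gamma_{k,t}(2L)}$. Hence
$$
\E\psi_{k+1}(r_{k+1})\leq e^{CL(\sigma_k^{5/3}+\delta)}\,\E\psi_k(r_k)
+C\big((L\sigma_k)^{2/d}+L^{-1}\big)L\sigma_kS_k^2\,e^{-\Gamma_{k,t}(2L)}\,.
$$
Iterating and using (\ref{small}), we find a constant $C_1$ and numbers $\eta_j\to0$ such that
$$
S_t^2\leq C_1\Phi_t+\eta_j\sum_{m\leq k<t}L\sigma_kS_k^2\,e^{-\Gamma_{k,t}(2L)}\,.
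$$
As $\Lambda(2z)-\Lambda(z)\geq cz$ for $z\leq1$, comparison with an integral gives
$$
\sum_{m\leq k<t}L\sigma_k\,e^{\Gamma_{k,t}(L)-\Gamma_{k,t}(2L)}\leq\int_0^\infty e^{-cz}dz\,.
$$
Together with (\ref{Phi}), induction on $t$ now shows that $S_t^2\leq2C_1\Phi_t$ if $j$ is large.

It follows that $\Phi_t$ cannot decrease quickly. Indeed, by (\ref{Phi}) and $\Lambda(z)\leq z$, we have, for $m\leq k<t$,
$$
\Phi_{k+1}^{-1/2}\leq\Phi_k^{-1/2}(1+L\sigma_k)\leq\Phi_k^{-1/2}+CL\,.
$$
Since $\Phi_m=1$, this means
\begin{equation}\label{Philower}
\Phi_t\geq c\,(Lt)^{-2}\,.
\end{equation}

To bound $S_t^2$ from below, let $t\geq j$ and $V=\sum_{m\leq k<t}\sigma_k^2$. Since $j$ is good, (\ref{upper}) gives $cj^{-11/10}\leq V\leq C/j$, and so $L^2V\geq cj^{1/10}$. We claim that, for every real $X$,
\begin{equation}\label{reverse}
\phi_t(X)\leq CL\,\PP(W\leq X-1/L)+e^{-cj^{1/10}}\,.
\end{equation}
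This follows from Cram\'er's change of measure. The function $g(\lambda)=\lambda X-\Gamma_{m,t}(\lambda)$ satisfies $g(0)=0$ and $g''\geq cV$ on $[0,L]$. Let $\lambda$ be its minimizer on this interval.
If $\lambda=L$, then $g(L)\leq-cL^2V$, and (\ref{reverse}) holds.
Otherwise, let $\tilde\PP$ have density $e^{-\lambda W+\Gamma_{m,t}(\lambda)}$ with respect to $\PP$. The mean $\bar W$ of $W$ under $\tilde\PP$ satisfies $X-\bar W=g'(\lambda)\geq0$ and $\lambda\bar W=\lambda X$.
Under $\tilde\PP$, the terms of $W$ are independent, their variances add up to a number comparable to $V$, and their third absolute central moments add up to at most $CV/j$.
By the Berry--Esseen theorem, the distribution function of $W$ differs from the normal one with the same mean and variance by at most $C/(j\sqrt V)$. Therefore
$$
\tilde\PP\Big(\bar W-\frac2L\leq W\leq\bar W-\frac1L\Big)\geq\frac c{L\sqrt V}-\frac C{j\sqrt V}\geq\frac cL\,.
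$$
On this event, $d\PP/d\tilde\PP\geq e^{-2}\phi_t(X)$. This proves (\ref{reverse}).

We set $X=|\theta_m|$ in (\ref{reverse}) and take expectations. As $t\leq e^{j^{1/11}}$, the last term is negligible compared to (\ref{Philower}). Hence
$$
S_t^2\geq L^{-2}\,\PP(W\leq|\theta_m|-1/L)\geq cL^{-5}t^{-2}=cj^{-3}t^{-2}\,.
$$
For large $j$, this gives $\sigma_t\geq1/(j^2t)$.
Finally, if we had $T\leq t_j$, the last display for $t=T-1$ and (\ref{half}) would give $S_T\geq cj^{3/2}\delta>A\delta$, which contradicts the definition of $T$. This completes the proof of (\ref{propagate}).

\smallskip
{\em Step 4: the lower bounds.}
The series $\sum k^{-21/20}$ converges. By (\ref{block}), for a fixed large $j_1\geq j_0$, there is thus a $j_2\in[j_1,2^{j_1})$ with $\sigma_{j_2}\geq j_2^{-21/20}$. By (\ref{half}), $j_2<T$ if $\delta_0$ is small, so $j_2$ is good.

By induction, every $t$ with $j_2^{40}\leq t\leq\delta^{-1/2}$ is good.
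To see this, apply (\ref{propagate}) with $j=j_2$ if $t\leq\exp(j_2^{1/11})$. Otherwise, apply it with $j=\lfloor t^{1/40}\rfloor$, which is at least $j_2^{40}$ and hence good. In both cases $t\leq t_j$ and $j^2\leq t^{1/20}$.

We can now use (\ref{propagate}) with $j=\lceil\log^{11}t\rceil$ for large $t$, and (\ref{half}) for bounded $t$. The result is
\begin{equation}\label{lower}
t<T\quad\text{and}\quad\sigma_t\geq\frac c{(t+1)\log^{22}(t+2)}\,,
\end{equation}
for all $t\leq c\,\delta^{-1}\log^{-33}(1/\delta)$ if $\delta>0$, and for all $t$ if $\delta=0$. This proves the lower bounds on $T_\delta$ in (i) and on $S_t$ in (iii).

The posterior is supported in $\{|\theta|\leq\delta\}$. The particle can be in this ball only if it started there or proposed a point there. For $t$ as in (ii), (\ref{lower}) gives
$$
\PP(|\theta_t|\leq\delta)\leq C\delta^d\Big(1+\sum_{k<t}\sigma_k^{-d}\Big)\leq C\log^{-22}(1/\delta)\,,
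$$
which proves (ii).

\smallskip
{\em Step 5: the iterated logarithm.}
Let $\delta=0$, $\lambda=\log^2t$ and $j=\lceil\log^3t\rceil$. By (\ref{upper}), the $\omega_k$ in (\ref{Fstep}) tend to zero as $t\to\infty$, uniformly in $k\geq j$. Since $F_j(\lambda)\leq e^\lambda$,
$$
S_t^2\leq F_t(\lambda)\leq\exp\Big(\lambda-\lambda(b-o(1))\sum_{j\leq k<t}\sigma_k\Big)\,.
$$
By (\ref{lower}), $\log(1/S_t)=o(\lambda)$. Hence $\sum_{j\leq k<t}\sigma_k\leq1/b+o(1)$.
For large $t$, we have $j^{1/4}\leq\log_2(t^{1/4})$. Therefore at most $\log^*t$ iterations of the map $t\mapsto j$ lead to a bounded value, and $\sum_{k<t}\sigma_k\leq(1/b+o(1))\log^*t$.
The opposite inequality is Theorem \ref{ThmGeneral}.
\hfill$\Box$

\subsubsection{The case of a finite ensemble}\label{SectFinite}

For finite $N$, the ensemble is not centred and its jumps are not isotropic. We do not need (A3) here. Let $R_k$ be the largest value of $|\theta|$ in the ensemble at time $k$, and let
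$$
\chi_N=\sqrt{\frac{\beta+s}{2\pi N}}\,.
$$

\begin{theorem}\label{ThmFinite}
Assume (A1) with $\delta=0$, and (A2). For every $\eta>0$ there is an $N_0$ such that the following holds for $N\geq N_0$.
Almost surely on the event $\{R_k\to0\}$, all limit points of
$$
-\frac1k\log R_k\qquad\text{and}\qquad-\frac1k\log S_k
$$
lie between $(1-\eta)\chi_N$ and $(1+\eta)\chi_N$. If $\epsilon^e\equiv0$, this event has probability one.
\end{theorem}

{\bf Proof:}
We modify the chain by setting the tolerance to zero whenever $R>e^{-4N}$. By (A2), we then always have $\tau\leq e^{-N}R$, for large $N$.
We will show that the bounds hold almost surely for the modified chain, from every configuration with $S>0$.
This is sufficient. On $\{R_k\to0\}$, there is a time $m$ from which on the original chain agrees with the modified chain that is started from the same state at time $m$. If $\epsilon^e\equiv0$, the two chains are the same.

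From now on, indices label particles. Let $r_i=|\theta_i|$ and $Q^2=N^{-1}\sum_ir_i^2$, so that $S\leq Q\leq R\leq\sqrt NQ$. Note that $Q$ is a norm and $S$ a seminorm of the configuration. We need three facts about one sweep, given its starting configuration.
\begin{enumerate}
\item[(P1)] The increments of $\log S$, $\log Q$ and $\log R$ have second moments of at most $C\log^2N$.
\item[(P2)] The probability that some $r_i$ increases is at most $CNe^{-N}R/S$.
\item[(P3)] If $0<a\leq1$ and $r_i\geq aS$, then $r_i'\leq r_i-aS/2$ with probability at least $c(a)>0$.
\end{enumerate}
In (P1), the upward increments are controlled by the triangle inequality and (\ref{Kbounds}).
For the downward increments, pick $i,j$ with $|\theta_i-\theta_j|\geq S$. Then $S'\geq|\theta_i'-\theta_j'|/\sqrt{2N}$. Going through the four possible acceptance decisions shows that $\PP(|\theta_i'-\theta_j'|\leq zS)\leq Cz$ for $z<1$.
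Similarly, $\PP(R'\leq zR)\leq Cz$ for $z\leq1/2$, because the radial jump of the farthest particle has density at most $C/R$ on $[-3R/2,-R/2]$. The claim for $Q$ follows from that for $R$.
Fact (P2) follows from (\ref{Kbounds})--(\ref{shell}).
For (P3), it is enough that $\zeta_i$ falls into the ball of radius $aS/4$ around $-\frac34aS\,\theta_i/r_i$.

Fix $\eta\leq1/4$. Label the particles such that $r_1=R$, and set
$$
h=\frac R{\sqrt N}\,,\qquad\hat r_i=\frac{r_i}h\,,\qquad q^2=\frac1N\sum_{i\geq2}\hat r_i^2\,.
$$
We call a configuration {\em condensed} if $q\leq\eta$. In that case, let $\n=\theta_1/R$.
Moving the particles $2,\dots,N$ to the origin changes each of the seminorms $S$ and $(\n^T\Sigma\n)^{1/2}$ by at most $\eta h$, and makes both equal to $h\sqrt{1-1/N}$. In particular, $h/2\leq S\leq Q\leq2h$.
Outside an event of probability $e^{-cN}$, no $r_i$ increases and $|\zeta_1|\leq R/4$, and then
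$\log(R/R')=(-\n\cdot\zeta_1)^+/R+\mathcal O(|\zeta_1|^2/R^2)$.
With (P1), we obtain, for condensed configurations and large $N$,
\begin{equation}\label{drift}
|\E\log(R/R')-\chi_N|\leq2\eta\chi_N\,.
\end{equation}
We will show that the ensemble is condensed nearly all the time. In what follows, $N$ is large and constants may depend on $\eta$.

\smallskip
{\em Step 1: a cluster away from the origin expands.}
Let $D=Q/S\geq1$. We show that there is a $D_0$, independent of $N$, such that
\begin{equation}\label{Ddrift}
\E\log(D'/D)\leq-c\qquad\text{if }D>D_0\,.
\end{equation}
For large $D$, the ensemble mean satisfies $|\bar\theta|\geq DS/2$.
Let $\Delta_i=\theta_i'-\theta_i$, and let $\Delta_i^0$ be the move that a particle at $\bar\theta$ would make with the same $\zeta_i$, $E_i$ and tolerance.
The $\Delta_i^0$ are independent and identically distributed. As in (P3), their law has density at least $cS^{-d}$ on a ball of radius $S/4$, so their total variance is at least $cS^2$.
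The cross term $N^{-1}\sum_i(\theta_i-\bar\theta)\cdot\Delta_i^0$ has mean zero and variance at most $CS^4/N$.
By Chebyshev's inequality, there is a $c_2>0$ such that the configuration $(\theta_i+\Delta_i^0)$ has spread at least $(1+2c_2)S$, with probability at least $1-C/N$.

All but a fraction $D^{-1/2}$ of the particles satisfy $|\theta_i-\bar\theta|\leq D^{1/4}S$. For these, if $|\zeta_i|\leq D^{1/4}S$, the proposed changes of energy at $\theta_i$ and at $\bar\theta$ are both equal to
$$
\alpha|\bar\theta|^{\alpha-1}\big(\zeta_i\cdot\bar\theta/|\bar\theta|+\mathcal O(D^{-1/2}S)\big)\,.
$$
The boundary of $\Theta$ plays no role for such jumps, since either the tolerance is zero or $R\leq e^{-4N}$.
Given $E_i$, the two decisions can thus differ only if the component of $\zeta_i$ along $\bar\theta$ lies in a certain interval of length $CD^{-1/2}S$.
It follows that $N^{-1}\sum_i\E|\Delta_i-\Delta_i^0|^2=o(S^2)$ as $D\to\infty$, uniformly in $N$.
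Using Chebyshev's inequality again, and the triangle inequality, we get $S'\geq(1+c_2)S$ with probability at least $1-C/N$.
By (P1) and the Cauchy--Schwarz inequality, $\E\log(S'/S)\geq c-CN^{-1/2}\log N$. On the other hand, $\E\log(Q'/Q)\leq\E(Q'-Q)/Q\leq C/D$. This proves (\ref{Ddrift}).

\smallskip
{\em Step 2: creating a single straggler.}
We show that there is an $n_0\leq C\sqrt N$ such that, starting from $D\leq D_0$, the configuration after $n_0$ sweeps satisfies
\begin{equation}\label{entrance}
q\leq\eta/2\qquad\text{and}\qquad\max_{i\geq2}\hat r_i\leq\log N
\end{equation}
with probability at least $e^{-C\sqrt N}$.
On the event that we construct, $R/S\leq C\sqrt N$ throughout. By (P2), we may therefore set the tolerance to zero, at the cost of an error of at most $e^{-N/2}$.

We condition on $\theta_1\cdot\zeta_1\geq0$ in each of the $n_0$ sweeps. This has probability $2^{-n_0}$, keeps particle 1, and thus $h$, fixed, and leaves the transition rule of the other particles unchanged.
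Some other particle, say particle 2, has $r_2\leq Q\leq D_0S$. With probability at least $c$, it moves to within $Q/2\leq R/2$ of the origin in the first sweep. From then on,
$$
h/3\leq\frac{|\theta_1-\theta_2|}{\sqrt{2N}}\leq S\leq(1+q)h\,.
$$
Consider the non-increasing quantity $F=N^{-1}\sum_{i\geq2}\hat r_i^2e^{\hat r_i}$. We have $F\leq Ne^{\sqrt N}$, and $F\geq q^2e^q$ by Jensen's inequality.
As long as $F>\eta^2/4$, the particles with $\hat r_i\leq\frac14\max(q,\eta/2)$ therefore contribute at most $F/2$.
All others satisfy $r_i\geq\eta S/12$. By (P3), each of them lowers $\hat r_i$ by at least $\eta/72$, with probability at least $c$.
Hence $\E F'\leq(1-c)F$. If $n_0$ is a large multiple of $\sqrt N$, we end up with $F\leq\eta^2/4$ with probability at least $1/2$. This implies (\ref{entrance}).

\smallskip
{\em Step 3: the straggler persists.}
Let $n_1=\lceil\exp\sqrt{N\log N}\rceil$. We show that, starting from (\ref{entrance}), the ensemble stays condensed for $n_1$ sweeps with probability at least $1-n_1^{-2}$.

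Let $B=N^{1/10}$. Call a sweep {\em regular} if no $r_i$ increases and $|\zeta_1|\leq N^{3/10}h$.
We follow the ensemble as long as all sweeps are regular, $q\leq\eta$ and $\max_{i\geq2}\hat r_i\leq B$, and bound the probability of each way of leaving this regime.

A sweep fails to be regular with probability at most $\exp(-cN^{3/5})$. In a regular sweep, particle 1 remains the farthest, and
\begin{equation}\label{unit}
h/h'\leq e^{2|\zeta_1|/R}\leq1+3N^{-1/5}\,.
\end{equation}

If $q\leq\eta/2$, then (\ref{unit}) gives $q'\leq\eta$.
If $\eta/2<q\leq\eta$, the values $\hat r_i\geq\eta/4$ with $i\geq2$ add up to at least $cN/B$, and their squares add up to at most $N$.
By (P3), each of these particles independently lowers $r_i^2/h^2$ by at least $c\hat r_i$, with probability at least $c$.
By Hoeffding's inequality, $q^2$, measured in the old unit $h$, decreases by at least $c/B$, except with probability $\exp(-cN/B^2)$. This outweighs (\ref{unit}), so that again $q'\leq\eta$.

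It remains to control the maximum. Let $Y=\sum_{i\geq2}\hat r_i^{\,\nu}$, with $\nu=c_3\sqrt N$ and a small constant $c_3$. We set $Y$ to zero for good after a sweep that is not regular or that starts outside the regime.
If $1\leq\hat r_i\leq B$, then $r_i\geq S/2$. By (P3), with probability at least $c_4=c(1/2)$, the value $r_i$ decreases by at least $h/8$, which multiplies $r_i^\nu$ by at most $e^{-\nu/(8B)}\leq1/2$.
The change of unit multiplies $Y$ by at most $\exp(2c_3|\zeta_1|/h)$. This factor is independent of the other particles' moves and has mean at most $1+Cc_3$. For small $c_3$, therefore,
$$
\E Y'\leq(1+Cc_3)\big((1-c_4/2)Y+N\big)\leq(1-c_4/4)Y+2N\,.
$$
Thus $\E Y\leq CN(\log N)^\nu$ at all times. The probability of leaving the regime at a given time through $\max\hat r_i>B$ is at most $CN(B^{-1}\log N)^\nu\leq\exp(-c\sqrt N\log N)$.

Altogether, the probability of leaving within $n_1$ sweeps is at most $n_1\exp(-c\sqrt N\log N)\leq n_1^{-2}$.

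\smallskip
{\em Step 4: time averages.}
We wait until $D\leq D_0$, and then divide time into cycles.
A cycle starts with $n_0$ sweeps. If these end in (\ref{entrance}), a {\em run} of $n_1$ further sweeps follows. The cycle ends with a, possibly empty, wait until $D\leq D_0$. By (\ref{Ddrift}), all waits are finite.
Let $J$ be the number of cycles begun before time $t$. We use repeatedly that a martingale whose increments have bounded second moments is almost surely $o(t)$ after $t$ steps.

By Steps 2 and 3, given the past, a cycle contains a run that stays condensed with probability at least $e^{-C\sqrt N}$. Hence $J\leq e^{C\sqrt N}t/n_1+o(t)\leq N^{-4}t+o(t)$.
The first $n_0$ sweeps of the cycles, and the runs that do not stay condensed, take up at most $(n_0+1)J+o(t)$ sweeps.

Next, consider the value of $\log D$ at the beginning of a cycle's wait. Given the past at the start of the cycle, it has a bounded second moment. By (P1), Step 3 and the Cauchy--Schwarz inequality, its mean is at most
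$$
C+Cn_0\log N+Cn_1\log N\,(n_1^{-2})^{1/2}\leq N\,.
$$
As $\log D\geq0$, the increments of $\log D$ during all waits before time $t$ add up to at least $-NJ-o(t)$. By (\ref{Ddrift}), the waits therefore take up at most $CNJ+o(t)$ sweeps.

In total, the ensemble fails to be condensed at no more than $N^{-2}t+o(t)$ of the first $t$ times. From (\ref{drift}) and (P1), we obtain
$$
\limsup_{t\to\infty}\Big|-\frac1t\log R_t-\chi_N\Big|\leq2\eta\chi_N+CN^{-2}\log N\leq3\eta\chi_N\,.
$$
At the last condensed time before $t$, which is at least $t-N^{-2}t-o(t)$, we have $R/S\leq2\sqrt N$. By (P1), it follows that $0\leq\log(R_t/S_t)\leq CN^{-2}t\log N+o(t)$.
The same bound thus holds for $S_t$, with $4\eta$ in place of $3\eta$. Since $\eta$ was arbitrary, the proof is complete.
\hfill$\Box$

\medskip
At zero tolerance, the result carries over to small positive noise.

\begin{corollary}
Assume (A1) and $\epsilon^e\equiv0$, and fix $A$, $\eta\in(0,1)$ and $N\geq N_0(\eta)$. With probability tending to one as $\delta\to0$, the number of particle updates needed to reach the scale of the posterior satisfies
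$$
NT_\delta\geq(1-\eta)\sqrt{\frac{2\pi}{\beta+s}}\;N^{3/2}\log\frac1\delta\,.
$$
\end{corollary}

{\bf Proof:}
Run the chains with and without noise on the same random inputs. Their parameters agree until some proposal satisfies $\big||\theta^*|-|\theta|\big|\leq2\delta$.
Consider the chain without noise. By (\ref{shell}) and the Borel--Cantelli lemma, there is a random $\omega>0$ such that, for every $k$, all these differences in sweep $k$ exceed $\omega S_k/(k+1)^2$.
By Theorem \ref{ThmFinite}, almost surely $S_k/(k+1)^2\geq\delta^{1-\eta^2+o(1)}$, uniformly in $k\leq(1-\eta)\chi_N^{-1}\log(1/\delta)$.
For small $\delta$, the two chains therefore agree up to that time, and $S_k>A\delta$.
\hfill$\Box$

\section{Other jump distributions}\label{SectExamples}

In this section, we keep (A1) and $N=\infty$, but replace the jump distribution (\ref{K}). In both examples, $A$ is a sufficiently large constant and $\delta$ is small.

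\subsection{Example 1: a constant jump width}

A well-chosen constant width reduces the spread faster than the adaptive one, by a power of $\delta$.

\begin{proposition}
If $\epsilon^e\equiv0$ and $K_k=\sigma^2I$ with $\sigma=\delta^{d/(d+1)}$, then $T_\delta\leq C\delta^{-d/(d+1)}\log(1/\delta)$.
\end{proposition}

{\bf Proof:}
Let $F_k=\E w_1(r_k)$. Lemma \ref{LemStep}, with $\lambda=1$ and $\tau=0$, gives $F_{k+1}\leq e^{-b\sigma/2}F_k+C\sigma^{3+2/d}$. As $\sigma^{2+2/d}=\delta^2$, it follows that $F_k\leq Ce^{-b\sigma k/2}+C\delta^2$. Finally, $S_k\leq\sqrt{F_k}+\delta$.
\hfill$\Box$

\subsection{Example 2: log-uniform jump widths}

Example 1 requires knowledge of $\delta$. A better remedy is to offer the stragglers all scales between the spread of the ensemble and the width of the prior, as in blind search \cite{rowe,dietzfelbinger}.
For each proposal, we draw $\log\sigma$ uniformly from $[\log S_k,\log4]$, and then $\zeta\sim\mathcal N(0,\sigma^2I)$.
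This jump distribution is symmetric and depends on the ensemble only through a mean field. The acceptance rule and its equilibria are therefore unchanged.

\begin{proposition}
Under (A1)--(A3), the log-uniform jumps give $T_\delta\leq C\log^2(1/\delta)$.
\end{proposition}

{\bf Proof:}
Let $A\geq8$ and $k<T_\delta$. Since $\E r_k^2\geq S_k^2/4$, the particles with $r\geq S_k/4$ carry at least three quarters of $\E r_k^2$.
Such a particle has $\delta\leq r/2$, and it draws $\sigma\in[r,8r]$ with probability at least $\log2/\log(4/S_k)$. With conditional probability at least $c$, it then proposes an output with $|x^*|\leq r/4$, which is accepted.
By (\ref{uphill}) and $\tau_k\leq CS_k^{4/3}$, uphill moves add at most $CS_k^{7/3}$ to $\E r_k^2$. Hence
$$
\E r_{k+1}^2\leq\Big(1-\frac c{\log(4/S_k)}+CS_k^{1/3}\Big)\E r_k^2\,.
$$
Step 1 in the proof of Theorem \ref{ThmInfinite} and the continuity argument in its Step 2 apply unchanged. They show that $\E r_k^2$ falls below any given constant at a time that does not depend on $\delta$, for small $\delta$.
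From then on, and until $T_\delta$, the bracket is at most $1-c/\log(1/\delta)$. As $\E r_k^2\geq\delta^2$ for $k<T_\delta$, the claim follows.
\hfill$\Box$

\section{Conclusions}\label{SectConclusions}

SABC never discards a particle. If its jumps are scaled to the covariance of the ensemble, the particles that lag behind set the pace for all others.
For an infinite ensemble, this excludes geometric contraction in every model and for every choice of tolerances.
In the location model, under (A1)--(A3), reaching a spread of order $\delta$ takes $\delta^{-1+o(1)}$ sweeps. The exponent does not depend on the annealing speed or on $\beta$, so it cannot be improved by tuning them.
It can be improved by changing the jump distribution: in the same setting, a mixture of jump widths needs only $\mathcal O(\log^2(1/\delta))$ sweeps.

Our results concern the passage from the scale of the prior to the scale of the posterior. They say nothing about how well the shape of the posterior is reproduced afterwards.
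They do not cover the optional resampling steps of \cite{aks}, or the proposals built from particle interactions that are used in \cite{albert25}.

Three questions remain open.
First, we have not proved Theorem \ref{ThmInfinite} for the energy $|x|^d$ with $d\geq3$ and a positive tolerance.
Second, for a positive tolerance, Theorem \ref{ThmFinite} gives the rate on the event of convergence, but not the probability of this event.
Third, that theorem describes the long run for fixed $N$, and its proof gives no useful bound on the time at which a single straggler takes over. The heuristics suggest that this happens after about $\sqrt N$ sweeps.

\end{document}
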